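# Optimal Speed of Convergence to Finite Size Pareto Set Approximations under Random Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many function evaluations are needed to obtain an $\epsilon$-approximate Pareto set of a nonconvex problem with $k\ge2$ objectives on $[0,1]^n$, $n\ge k$, when a small random linear term is added to each objective. For Lipschitz objectives and a fixed noise level, the optimal expected number is of order $\epsilon^{-(n+k-1)/2}$, compared with $\epsilon^{-n}$ without noise. For Hölder smoothness $s\in(0,2]$ the exponent is $\max\{k-1,\ n/s-(n-k+1)/2\}$, where for $1<s<2$ we assume $n\ge9(k-1)$. For $s\le1$ and $n\ge2(k-1)$ we also determine the dependence on the noise level. The constants depend on $n$, $k$ and $s$. The rates are attained by a hybrid of subdivision and local prediction whose archive has size $O(\epsilon^{-(k-1)})$, and neither randomization nor derivatives can improve them. The main tool is a bound on the expected volume of the nearly optimal points, which holds for every continuous problem.

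**Key-words:** multi-objective optimization, speed of convergence, $\epsilon$-dominance, hybrid search algorithms, smoothed analysis.

## 1 Introduction

The Pareto set of a continuous multi-objective problem is usually infinite, so a search algorithm has to return a finite substitute. Archives based on $\epsilon$-dominance serve this purpose [10]. Schütze, Laumanns, Coello Coello, Dellnitz and Talbi [17] showed that, for $k$ objectives, an archive of size $O(\epsilon^{-(k-1)})$ becomes an $\epsilon$-approximate Pareto set with probability one if the generated points are dense. They left open how fast this happens, in particular when the search is combined with a local strategy such as continuation. Later work on archiving is surveyed in [11].

The worst-case answer is well known. For Lipschitz objectives in $n$ variables, every algorithm needs on the order of $\epsilon^{-n}$ evaluations, so nothing beats a grid [15, 20]. Better rates are available for strongly convex problems [4]. Covering and subdivision methods [8, 9] apply without convexity, and the cost of such methods can be expressed through the size of the set of nearly optimal points [1, 2, 14]. In these analyses, however, that size is a parameter of the instance and is not itself bounded.

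Smoothed analysis [18] asks what remains of the worst case after a small random perturbation. For integer problems with perturbed linear objectives it gives polynomial bounds on the number of Pareto points [5, 13]. For a single continuous objective, random quadratic perturbations have recently been studied in [7]. We know of no corresponding determination of the cost of approximating the global Pareto set of a nonconvex continuous problem.

The aim of this paper is to determine this cost when the objectives are chosen by an adversary and then perturbed by random linear terms. The two most familiar cases are as follows, with $n\ge k\ge2$ and a sufficiently small noise level held fixed.

| Objectives | Any algorithm, no noise | Uniform random search, with noise | Best algorithm, with noise |
|---|---|---|---|
| Lipschitz | $\Omega(\epsilon^{-n})$ | $\Omega(\epsilon^{-n})$ | $\Theta(\epsilon^{-(n+k-1)/2})$ |
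| Lipschitz gradient | $\Omega(\epsilon^{-n/2})$ | $\Omega(\epsilon^{-(n+k-1)/2})$ | $\Theta(\epsilon^{-(k-1)})$ |

We first describe a hybrid algorithm with a small archive. We then show that, for any perturbed continuous problem, the points within $\epsilon$ of optimality have expected volume $O(\epsilon^{(n-k+1)/2})$. This is the volume of a tube of radius $\sqrt\epsilon$ around a $(k-1)$-dimensional manifold, although no such manifold need exist. The upper bounds follow from this estimate and a refinement of it. Finally, we prove matching lower bounds for all algorithms that use local information.

## 2 Background

Let $n\ge k\ge2$, $Q=[0,1]^n$, and
$$d:=k-1,\qquad \nu:=n-d .$$
We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\mathbf 1=(1,\dots,1)$. The relations $\le_p$ and $<_p$ are componentwise. We consider the problem
$$\min_{x\in Q}G(x),\qquad G(x)=(g_1(x),\dots,g_k(x))=F(x)+\Xi x. \tag{MOP}$$
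Here $F=(f_1,\dots,f_k)$ is continuous, and the entries of the $k\times n$ matrix $\Xi$ are independent and uniform on $[-\sigma,\sigma]$. Unless stated otherwise, $0<\sigma\le1$ and $0<\epsilon\le1$. All notions of optimality refer to $G$.

**Definition 2.1**

(a) A point $x$ *dominates* $y$ if $G(x)\le_pG(y)$ and $G(x)\ne G(y)$. A *Pareto point* is a point of $Q$ that no point of $Q$ dominates.

(b) A point $x$ *$\epsilon$-dominates* $y$ if $G(x)\le_pG(y)+\epsilon\mathbf 1$. A set $A\subset Q$ is an *$\epsilon$-approximate Pareto set* if every point of $Q$ is $\epsilon$-dominated by a point of $A$.

(c) The *gap* of $x$ and the set of *$\eta$-efficient points* are
$$M(x):=\max_{y\in Q}\min_i\,\big(g_i(x)-g_i(y)\big),\qquad E_\eta:=\{x\in Q: M(x)\le\eta\}.$$

In [17] one inequality in (b) is required to be strict, which affects none of our results. The function $M$ appears there in the proof of Theorem 3.5. It vanishes at Pareto points and satisfies $|M(x)-M(y)|\le\|G(x)-G(y)\|$. By compactness, every point that is not a Pareto point is dominated by one.

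We will often use the map
$$u:=(g_1-g_k,\dots,g_d-g_k).$$
The definition of $M$ gives
$$M(x)\ge g_k(x)-g_k(y)-\|u(x)-u(y)\|\qquad\forall x,y\in Q. \tag{1}$$
Let $\xi$ be the last row of $\Xi$, and let $B$ be the $d\times n$ matrix obtained by subtracting $\xi$ from the other rows. Then $u$ depends on $\Xi$ only through $B$.

**Definition 2.2** The class $\mathcal F_s$ consists of the maps $F$ whose components satisfy $|f_i|\le1$ and the following condition on $Q$.

(a) For $0<s\le1$: $|f_i(x)-f_i(y)|\le\|x-y\|^s$.

(b) For $1<s\le2$: $f_i$ is differentiable, $\|\nabla f_i\|_1\le1$, and $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le\|x-y\|^{s-1}$.

**Definition 2.3** A *search algorithm* evaluates points of $Q$ one after another, and may choose them adaptively and at random. An evaluation at $x$ returns $G(x)$. It may also return any information, such as derivatives, that is determined by $G$ on arbitrarily small neighborhoods of $x$. Let $N_\epsilon$ be the number of evaluations until the evaluated points form an $\epsilon$-approximate Pareto set, and put
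$$T_s(\epsilon,\sigma):=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal F_s}\mathbb E\,N_\epsilon .$$

This covers the generic stochastic search algorithm of [17], with any archiver, and its hybrids with continuation or other local search methods. Define
$$\gamma:=\max\Big\{d,\ \frac ns-\frac\nu2\Big\},\qquad V(\epsilon,\sigma):=\min\{1,\ \sigma^{-n/2}\epsilon^{\nu/2}\}.$$
The letters $c,C$ denote positive constants that depend only on $n,k,s$ and may change from line to line. A subscript $\sigma$ allows dependence on $\sigma$ as well. Our main result, which combines Theorems 4.5 and 5.1, is the following.

**Theorem 2.4** *There are $\sigma_0,\epsilon_0>0$, depending on $n,k,s$, such that the following holds for $\sigma\le\sigma_0$ and $\epsilon\le\epsilon_0$.*

*(a) If $s\in(0,1]\cup\{2\}$, or if $1<s<2$ and $n\ge9d$, then*
$$c_\sigma\,\epsilon^{-\gamma}\le T_s(\epsilon,\sigma)\le C_\sigma\,\epsilon^{-\gamma}.$$

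*(b) If $s\le1$ and $n\ge2d$, then*
$$c\,\epsilon^{-n/s}V(\epsilon,\sigma)\le T_s(\epsilon,\sigma)\le C\,\epsilon^{-n/s}V(\epsilon,\sigma).$$

## 3 The Algorithm

We combine subdivision, in the spirit of [8, 9], with a local predictor. As in the step size control of [17, Section 5], the predictor uses a linear model to avoid evaluating points whose images would be too close together.

A *cube of depth $i$* is a closed dyadic subcube of $Q$ of side $h=2^{-i}$. For such a cube $D$, let $G_D$ be the affine map that interpolates $G$ at the lowest corner of $D$ and at the $n$ adjacent corners. Put
$$e_i:=(n+1)2^{-is}.$$

**Lemma 3.1** *If $F\in\mathcal F_s$ and $D$ has depth $i$, then $\|G-G_D\|\le e_i$ on $D$.*

*Proof:* Affine maps are interpolated exactly. We may therefore subtract $\Xi x$ and the Taylor polynomial of $F$ at the lowest corner, of degree $0$ if $s\le1$ and of degree $1$ otherwise. The remainder vanishes at that corner and is bounded by $h^s$ on $D$. Hence its interpolant is bounded by $nh^s$. ∎

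Let $J$ be the smallest integer with $4e_J<\epsilon$. Algorithm 1 works in phases $j=0,\dots,J$, by iterative deepening. Apart from the archive it stores only the current path in the tree of cubes.

```
Algorithm 1  Subdivision with local prediction
 1: A := ∅
 2: for j = 0, ..., J do Visit(Q, 0, j)

    procedure Visit(D, i, j)
 3:   compute G_D                                  (n+1 evaluations)
 4:   if i = j then
 5:     while some x ∈ D has no a ∈ A with G(a) ≤p G_D(x) + 3 e_j 1 do
 6:       evaluate G(x), add x to A, delete the points that x dominates
 7:   else if some x ∈ D has no a ∈ A with G(a) <p G_D(x) − e_i 1 then
 8:     Visit(D', i+1, j) for the 2^n cubes D' ⊂ D of depth i+1
```

The tests in lines 5 and 7 are finite polyhedral computations and need no evaluations. Let $Z_i$ be the number of cubes of depth $i$ that meet $E_{6e_i}$.

**Theorem 3.2** *Let $F\in\mathcal F_s$. For every realization of $\Xi$ the following holds.*

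*(a) After phase $j$, the archive is a $4e_j$-approximate Pareto set.*

*(b) Line 6 is executed at most $C\epsilon^{-d}$ times in total. In particular, $|A|\le C\epsilon^{-d}$ at all times.*

*(c) The number of evaluations is at most $C\epsilon^{-d}+C\sum_{j\le J}\sum_{i<j}Z_i$.*

*Proof:* A point is deleted only in favor of a point that dominates it. Thus a point that is $\eta$-dominated by the archive remains so.

(a) Let $p$ be a Pareto point. If $p$ lies in a cube $D$ of depth $i<j$, then $G_D(p)-e_i\mathbf 1\le_pG(p)$, so the test in line 7 succeeds. Hence phase $j$ visits a cube $D\ni p$ of depth $j$. When the loop in line 5 ends, some $a\in A$ satisfies
$$G(a)\le_pG_D(p)+3e_j\mathbf 1\le_pG(p)+4e_j\mathbf 1 .$$
That the loop ends is shown in (b), using (a) only for phase $j-1$.

(b) A point $x$ evaluated in line 6 of phase $j$ is not $2e_j$-dominated by the current archive. Consequently, the images of any two such points have distance greater than $2e_j$. Moreover, $M(x)\le16e_j$. For $j=0$ this follows from $\|G\|\le n+1$. For $j\ge1$ the archive is already $4e_{j-1}$-approximate, and $4e_{j-1}\le16e_j$, so it dominates every point with a larger gap.

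Suppose that two such points satisfy $\|u(x)-u(x')\|\le e_j$. The separation of their images and (1) give
$$e_j<|g_k(x)-g_k(x')|\le17e_j .$$
Hence at most 18 of the points have their $u$-value in a given cube of side $e_j$. The range of $u$ is covered by $Ce_j^{-d}$ such cubes. Summing over $j$ proves the claim.

(c) Suppose that in phase $j$ the test in line 7 succeeds at the point $x$. If $M(x)>6e_i$, then by (a) and $e_{j-1}\le e_i$ some $a\in A$ satisfies
$$G(a)<_pG(x)-2e_i\mathbf 1\le_pG_D(x)-e_i\mathbf 1,$$
a contradiction. So only cubes meeting $E_{6e_i}$ are split, and phase $j$ visits at most $1+2^n\sum_{i<j}Z_i$ cubes. ∎

## 4 Bounds on the Number of Evaluations

It remains to bound the size of $E_\eta$. This set is $n$-dimensional, and without perturbation it can be all of $Q$ (cf. [16, Remark 4.2]).

We will cut $Q$ into about $\eta^{-d}$ pieces on which $u$ is almost constant. On each piece the problem has essentially one objective. The pieces can have arbitrary shapes, so we need an estimate that depends only on their volumes.

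**Lemma 4.1** *Let $X\subset\mathbb R^n$ be a nonempty bounded Borel set, let $f:X\to\mathbb R$ be bounded and Borel, and put*
$$\Gamma(\xi,x):=f(x)+\langle\xi,x\rangle-\inf_{y\in X}\big(f(y)+\langle\xi,y\rangle\big).$$
*For every nonnegative $\varphi\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$ and every $\tau>0$,*
$$\int_{\mathbb R^n}\!\int_X\varphi(\xi)\,e^{-\tau\Gamma(\xi,x)}\,dx\,d\xi\le\Big(\frac{2\pi}{\tau}\Big)^{n/2}\|\varphi\|_{L^2}\operatorname{vol}(X)^{1/2}. \tag{2}$$

*Proof:* Let $\Psi(\zeta)$ be the left side with $\tau$ replaced by a complex number $\zeta$. Since $\Gamma\ge0$, the function $\Psi$ is bounded and continuous on $\operatorname{Re}\zeta\ge0$, and holomorphic in the interior.

Denote the infimum by $f_*(\xi)$. For real $\theta\ne0$ let $\psi:=\varphi e^{\mathrm i\theta f_*}$, with Fourier transform $\hat\psi(z)=\int\psi(\xi)e^{-\mathrm i\langle\xi,z\rangle}d\xi$. Then
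$$\Psi(\mathrm i\theta)=\int_Xe^{-\mathrm i\theta f(x)}\,\hat\psi(\theta x)\,dx .$$
Plancherel's theorem gives $\int|\hat\psi(\theta x)|^2dx=(2\pi/|\theta|)^n\|\varphi\|_{L^2}^2$. By the Cauchy–Schwarz inequality,
$$|\zeta^{n/2}\Psi(\zeta)|\le(2\pi)^{n/2}\|\varphi\|_{L^2}\operatorname{vol}(X)^{1/2}$$
on the imaginary axis.

The function $\zeta^{n/2}\Psi(\zeta)$ is holomorphic in the right half-plane, continuous on its closure, and of polynomial growth. By the Phragmén–Lindelöf principle it obeys the same bound on the whole half-plane. Take $\zeta=\tau$. ∎

**Theorem 4.2** *Let $F$ be continuous, let $\sigma>0$ be arbitrary, and put $R:=\max_Q\|F\|+n\sigma$. For all $\eta>0$,*
$$\mathbb E\operatorname{vol}(E_\eta)\le e\,\Big(1+\frac{2nR}{\eta}\Big)^{d/2}\Big(\frac{2\pi e\,k\,\eta}{n\,\sigma}\Big)^{n/2}.$$
*In particular, $\mathbb E\operatorname{vol}(E_\eta)\le C\,V(\eta,\sigma)$ if $\|F\|\le1$ and $\sigma\le1$.*

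*Proof:* Condition on $B$. Then $\xi$ is uniform on a box with sides $2\sigma t_1,\dots,2\sigma t_n$, where $2\sigma(1-t_j)$ is the difference between the largest and the smallest entry in column $j$ of $\Xi$. Call this conditional density $\varphi_B$.

The $t_j$ are independent, with density $k(k-1)t(1-t)^{k-2}$ on $[0,1]$. Hence $\mathbb E\,t_j^{-1}=k$, and
$$\mathbb E\|\varphi_B\|_{L^2}=\prod_j\mathbb E(2\sigma t_j)^{-1/2}\le\Big(\frac k{2\sigma}\Big)^{n/2}. \tag{3}$$

Given $B$, the map $u:Q\to[-2R,2R]^d$ is fixed. Cover its range by at most $(1+4R\tau)^d$ disjoint half-open cubes of side $1/\tau$, and let $X_1,X_2,\dots$ be their nonempty preimages. Let $\Gamma_l$ be the function of Lemma 4.1 for $f_k$ on $X_l$. By (1),
$$M(x)\ge\Gamma_l(\xi,x)-1/\tau\qquad\forall x\in X_l .$$
Apply (2) to each piece. Since $\sum_l\operatorname{vol}(X_l)=1$, the Cauchy–Schwarz inequality gives $\sum_l\operatorname{vol}(X_l)^{1/2}\le(1+4R\tau)^{d/2}$. Together with (3) this yields
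$$\mathbb E\int_Qe^{-\tau M(x)}dx\le e\,(1+4R\tau)^{d/2}\Big(\frac{\pi k}{\sigma\tau}\Big)^{n/2}.$$
Finally, $\operatorname{vol}(E_\eta)\le e^{\tau\eta}\int_Qe^{-\tau M}$. Choose $\tau=n/(2\eta)$. ∎

**Remarks 4.3**

(a) The constant in (2) is optimal. To see this, take $f(x)=|x|^2/2$, $X=[-L,L]^n$ and $\varphi=\mathbf 1_X$, and let $L\to\infty$.

(b) Estimates of order $\tau^{-n/2}$ for integrals of this kind, with bounded densities, occur in entropic optimal transport [6]. They rest on Minty's change of variables [12] and would suffice for one objective. For several objectives the factor $\operatorname{vol}(X)^{1/2}$ is essential: it reduces the cost of the $\eta^{-d}$ pieces to $\eta^{-d/2}$. The passage from imaginary to real $\zeta$ is the usual device of complex interpolation [19].

For $s\le1$, Theorem 4.2 bounds $Z_i$ directly. For $s>1$, a cube may meet $E_{6e_i}$ in only a thin slice, and a further argument is needed.

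**Lemma 4.4** *Let $F\in\mathcal F_s$ and $h=2^{-i}$.*

*(a) If $s\le1$, then $\mathbb EZ_i\le Ch^{-n}V(h^s,\sigma)$.*

*(b) If $s=2$, or if $1<s<2$ and $n\ge9d$, then $\mathbb EZ_i\le C_\sigma h^{-n+s\nu/2}$.*

*Proof:* (a) On a cube of depth $i$, the map $G$ varies by at most $h^s+n\sigma h\le e_i$. A cube that meets $E_{6e_i}$ is therefore contained in $E_{7e_i}$. Hence $Z_i\le h^{-n}\operatorname{vol}(E_{7e_i})$, and Theorem 4.2 applies.

(b) See the Appendix. ∎

**Theorem 4.5** *For $F\in\mathcal F_s$, Algorithm 1 always returns an $\epsilon$-approximate Pareto set, and its archive never exceeds $C\epsilon^{-d}$ points. The expected number of evaluations is at most*

*(a) $C\epsilon^{-n/s}V(\epsilon,\sigma)$ if $s\le1$,*

*(b) $C_\sigma\epsilon^{-\gamma}$ if $s=2$, or if $1<s<2$ and $n\ge9d$.*

*Proof:* Each bound in Lemma 4.4 grows by a factor of at least $2^{n-s\nu/2}\ge2$ when $i$ increases by one. The expectation of the double sum in Theorem 3.2(c) is thus at most a constant times the bound for $i=J$. Further, $c\epsilon\le2^{-Js}\le\epsilon$. For $s\le1$ the term $\epsilon^{-d}$ is absorbed, since $\epsilon^{-n/s}V(\epsilon,\sigma)\ge\epsilon^{-(n+d)/2}$. ∎

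Algorithm 1 uses the smoothness class but not $\sigma$. For $s\le1$, the same exponent is reached by a population method that uses neither.

Start with the population $\{Q\}$. In each generation, split every cube of the population into $2^n$ offspring and evaluate their centers. Assign to each center $x$ the fitness
$$\hat M(x):=\max_{y}\min_l\,\big(g_l(x)-g_l(y)\big),$$
where $y$ ranges over all offspring centers. This is essentially the maximin fitness of [3]. Keep the $\mu$ offspring of smallest fitness, or all of them if there are fewer. Stop after $\lceil\log_2\mu\rceil$ generations, that is, after $O(\mu\log\mu)$ evaluations.

**Corollary 4.6** *Let $F$ be Hölder continuous with exponent $s\le1$ and any constant. For Lebesgue almost every $\Xi\in\mathbb R^{k\times n}$, the points evaluated by this method form an $\epsilon$-approximate Pareto set with $\epsilon\le\mu^{-1/\gamma+o(1)}$ as $\mu\to\infty$.*

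*Proof:* By Theorem 4.2, the sum $\sum_{j\ge1}j^{-2}2^{j\nu/2}\operatorname{vol}(E_{2^{-j}})$ has finite expectation for every $\sigma$. Hence, for almost every $\Xi$, we have $\operatorname{vol}(E_\eta)=O(\eta^{\nu/2}\log^2(1/\eta))$ as $\eta\to0$. Fix such a $\Xi$, and let $\eta_i=L2^{-is}$ bound the variation of $G$ on cubes of depth $i$.

Suppose that the offspring of generation $i$ cover the Pareto set. Then $M-\eta_i\le\hat M\le M$ at their centers. An offspring containing a Pareto point has fitness at most $\eta_i$, and every offspring with such a fitness lies in $E_{3\eta_i}$. The number of the latter is at most
$$2^{in}\operatorname{vol}(E_{3\eta_i})=O(i^2\,2^{is\gamma}).$$
As long as this is at most $\mu$, they all survive and the covering persists. It therefore persists up to a generation $i=(1-o(1))\log_2\mu/(s\gamma)$, which is reached because $s\gamma>1$. The centers of that generation form an $\eta_i$-approximate Pareto set. ∎

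## 5 Lower Bounds for Stochastic and Hybrid Search

We use the classical method of hiding a small dent in the objectives [15]. The dents must be placed before $\Xi$ is drawn, so we hide one in every region to which the perturbation can move the Pareto set. To obtain the correct power of $\sigma$, we use many narrow valleys that do not dominate one another.

**Theorem 5.1** *Let $0<s\le2$. There are $\sigma_0,\epsilon_0>0$, depending on $n,k,s$, such that for $\sigma\le\sigma_0$ and $\epsilon\le\epsilon_0$:*

*(a) $T_s(\epsilon,\sigma)\ge c\,(\sigma/\epsilon)^d$.*

*(b) $T_s(\epsilon,\sigma)\ge c\,\epsilon^{-n/s}\min\{1,\epsilon/\sigma\}^{\nu/2}$.*

*(c) If $s\le1$ and $n\ge2d$, then $T_s(\epsilon,\sigma)\ge c\,\epsilon^{-n/s}V(\epsilon,\sigma)$.*

*These bounds hold even if the algorithm is told $\Xi$.*

*Proof:* Write $x=(t,y)\in[0,1]^d\times[0,1]^\nu$. For (a) and (b) let $m=1$. For (c) let
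$$m:=\max\big\{1,\ \lfloor\min\{c_0\sigma^{-d/\nu},\ \sigma/\epsilon\}\rfloor\big\},$$
where $c_0$ is a small constant chosen below.

Divide $[0,1]^\nu$ into $m^\nu$ cubes of side $r=1/m$, with centers $y_z$. If $m>1$, the *valley* $z$ is the set $\{(t,y):\|y-y_z\|\le r/4\}$. If $m=1$, the only valley is $Q$.

*Step 1: the problem without dents.* On valley $z$ define
$$F^0(t,y):=\Big(U_1,\dots,U_d,\ -\sum_{i\le d}U_i\Big)+\frac{4\sigma}r|y-y_z|^2\,\mathbf 1,\qquad U:=H\sigma t+c_1Wy_z .$$
Here $H\ge k$ is a large constant, $c_1$ is a small constant, and $W\in[-1,1]^{d\times\nu}$. For $m=1$ take $W=0$. For $m>1$ choose $W$ such that
$$\|W(y_z-y_{z'})\|\ge c\,m^{-\nu/d}\qquad\forall z\ne z'. \tag{4}$$

If $\nu=d$, the identity satisfies (4). If $\nu>d$, choose the entries independently and uniformly. A nonzero integer vector $v$ then satisfies $\|Wv\|\le\delta$ with probability at most $(\delta/\|v\|)^d$. The sum over $\|v\|\le m$ is at most $C\delta^dm^{\nu-d}$, which is less than one for $\delta=c\,m^{1-\nu/d}$. This gives (4).

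For $m>1$, the map $F^0$ has a Lipschitz constant $L\le C(\sigma+c_1)$ on the union of the valleys. Extend each component to $Q$ with the same constant, and add $L+n\sigma$ times the distance to this union. Put $G^0:=F^0+\Xi x$. A point $x$ outside the valleys then satisfies $G^0(\hat x)\le_pG^0(x)$, where $\hat x$ is a nearest point of the valleys. In all cases $2F^0\in\mathcal F_s$ if $c_1$ and $\sigma_0$ are small.

For given $\Xi$, consider the linear system
$$\sum_iw_i=1,\qquad w_j-w_k+\frac1{H\sigma}\sum_iw_i\Xi_{ij}=0\quad(j\le d).$$
It is an $O(1/H)$ perturbation of a regular system with solution $\mathbf 1/k$. For large $H$ it thus has a solution with all $w_i\ge1/(2k)$. On valley $z$ the weighted sum is independent of $t$, and completing the square gives
$$\langle w,G^0(t,y)\rangle=\mu_z+\frac{4\sigma}r\,|y-y_z-o|^2. \tag{5}$$
The offset $o$ depends only on $\Xi$ and satisfies $\|o\|\le r/8$.

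*Step 2: proof of (a).* Take $F=F^0$ with $m=1$. The points $p_t=(t,y_z+o)$ minimize $\langle w,G\rangle$. If $x$ $\epsilon$-dominates $p_t$, then $w_i\ge1/(2k)$ implies
$$\|G(x)-G(p_t)\|\le2k\epsilon. \tag{6}$$
On the other hand, $\|G(t,y)-G(t',y)\|\ge(H-d)\sigma\|t-t'\|$. A single point $x$ therefore serves a set of parameters $t$ of diameter at most $C\epsilon/\sigma$. At least $c(\sigma/\epsilon)^d$ points are needed.

*Step 3: the dents.* Divide $[-r/8,r/8]^\nu$ into cells of side $\rho=r/(4N)$, where $N$ is the smallest positive integer with $4\sigma\nu\rho^2/r\le\epsilon$. Then
$$\rho\ge c\min\{r,\sqrt{\epsilon r/\sigma}\}.$$
To each cell $Y$ associate the region
$$S_Y:=\bigcup_z\,[0,1]^d\times(y_z+Y).$$
These regions have disjoint interiors.

Let $h=C_1\epsilon^{1/s}$ with a large constant $C_1$. We have $h\le\rho$ for small $\sigma_0$ and $\epsilon_0$. For $m=1$ this follows from $h\le C_1\sqrt\epsilon$. For $m>1$ it follows from $h\le C_1\epsilon$ and $r\ge\epsilon/\sigma$. Hence every region contains a family of
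$$P\ge c\,(\rho/r)^\nu h^{-n}\ge c\,\epsilon^{-n/s}\min\{1,\epsilon m/\sigma\}^{\nu/2} \tag{7}$$
disjoint open cubes of side $h$.

Choose one cube from each family, uniformly and independently, and let $x_Y$ be its center. Fix a smooth function $\chi$ with compact support in $(-\frac12,\frac12)^n$ and $0\le\chi\le\chi(0)=1$. Put
$$F(x):=F^0(x)-3\epsilon\sum_Y\chi\Big(\frac{x-x_Y}h\Big)\mathbf 1 .$$
The dents have disjoint supports, so the Hölder constant of their sum, or of its gradient if $s>1$, is at most $C\epsilon h^{-s}$. Thus $F\in\mathcal F_s$ for large $C_1$ and small $\epsilon_0$. Note that $F$ is independent of $\Xi$.

*Step 4: a dent must be found.* Let $Y^*$ be a cell containing $o$, and let $x^*=x_{Y^*}$ lie in valley $z$. By (5) and the choice of $\rho$, we have $\langle w,G(x^*)\rangle\le\mu_z-2\epsilon$. Any point $x$ that $\epsilon$-dominates $x^*$ therefore satisfies
$$\langle w,G(x)\rangle\le\mu_z-\epsilon. \tag{8}$$

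Such a point cannot lie in another valley $z'$. Indeed, in that case $m>1$, so $\epsilon\le\sigma$ and $m^{-\nu/d}\ge c_0^{-\nu/d}\sigma$. The contribution of $W$ to $G(x)-G(x^*)$ has coordinate sum zero. By (4), one of its coordinates is at least $c\,c_1c_0^{-\nu/d}\sigma$. All other contributions are bounded by $C\sigma$. For small $c_0$, this coordinate of $G(x)-G(x^*)$ exceeds $\epsilon$.

If $x=(t,y)$ lies in valley $z$, then (5) and (8) show that it lies in a dent and that
$$|y-y_z-o|^2\le\frac{\epsilon r}{2\sigma}.$$
Finally, $x$ cannot lie outside the valleys, because $\hat x$ would then also $\epsilon$-dominate $x^*$ and lies in no dent.

At most $C$ cells are within distance $\sqrt{\epsilon r/\sigma}$ of $o$, since either $N=1$ or $\rho\ge c\sqrt{\epsilon r/\sigma}$. The algorithm must evaluate a point in the dent of one of these cells, and they are determined by $\Xi$.

*Step 5: the probability of finding it.* Fix $\Xi$, one of these cells $Y$, the random choices of the algorithm, and all other dents. Run the algorithm for $T$ evaluations with the dent of $Y$ omitted. It visits at most $T$ of the $P$ possible cubes. If the dent lies in none of these, the run with the dent is identical and misses it.

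Consequently, $\Pr(N_\epsilon\le T)\le CT/P$, and $\mathbb EN_\epsilon\ge cP$. By averaging, this holds for some fixed $F$. Now (7) gives (b) for $m=1$. It gives (c) because in that case $\epsilon m/\sigma\ge\frac12\min\{c_0\epsilon\sigma^{-n/\nu},1\}$. ∎

**Remarks 5.2**

(a) We have $\gamma=k-1$ exactly when $s\ge2n/(n+k-1)$. In this range, and under the assumptions of Theorem 2.4(a), the expected cost of the whole search has the order of the archive size bound in [17]. By Step 2, that order cannot be lowered for perturbed problems either.

(b) Uniform random search does not reach these rates. For $s\le1$ take $F(x)=\|x\|^s\mathbf 1$ and $\sigma\le1/(2n)$. The points that $\epsilon$-dominate the origin have volume at most $(2\epsilon)^{n/s}$. For $s=2$ take the problem of Step 2. By (5) and (6), the points that $\epsilon$-dominate $p_t$ have volume at most $C(\epsilon/\sigma)^{\nu/2+d}$. This proves the middle column of the table in Section 1.

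(c) For Lipschitz problems with $n\ge2(k-1)$, the noise starts to help at $\sigma\approx\epsilon^{1-(k-1)/n}$. Noise that is much larger than $\epsilon$ but below this threshold leaves the worst-case order unchanged.

## 6 Conclusion and Future Work

We have determined the optimal speed of convergence to $\epsilon$-approximate Pareto sets for linearly perturbed problems, in the ranges stated in Theorem 2.4. One algorithm attains this speed with an archive of optimal order, and it uses only function values.

The guarantees concern the perturbed problem and count evaluations only. We have not optimized the constants, which grow at least exponentially with $n$. It remains open whether the condition $n\ge9(k-1)$ can be dropped for $1<s<2$, and how the cost depends on $\sigma$ when $s>1$ or $n<2(k-1)$. Theorem 4.2 may also help in analyzing mutation-based evolutionary algorithms, since it does not depend on how points are generated.

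## 7 Appendix

Here we prove Lemma 4.4(b). The idea is to group the cubes according to their approximate Karush–Kuhn–Tucker weights. Within each group, a substantial neighborhood of every nearly efficient point almost minimizes a scalar function, to which Lemma 4.1 applies.

The pair $(B,\xi)$ has density at most $(2\sigma)^{-kn}$ on $[-2,2]^{d\times n}\times[-1,1]^n$. At the cost of a factor $C_\sigma$, we may assume that it is uniform on this box. Then $G$ and its derivative are bounded by $C$. Put
$$\eta:=h^s,\qquad\beta:=h^{s-1},\qquad\delta:=h^{2-s}=h/\beta,\qquad K:=6(n+1).$$
Call a cube of side $h$ *active* if it meets $E_{K\eta}$. We have to bound the expected number of active cubes by
$$Ch^{-n}\eta^{\nu/2}=Ch^{-d}\delta^{-\nu/2}. \tag{9}$$

A coordinate is *free* for a cube $D$ if the corresponding side of $D$ contains neither $0$ nor $1$. It is *far* if that side has distance at least $2\delta$ from $\{0,1\}$. It suffices to count the cubes with a given set $I$ of free coordinates and a given subset of $n'$ far coordinates. There are at most $Ch^{-n'}\beta^{n'-|I|}$ such cubes. A subscript $I$ denotes restriction to the free coordinates.

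Let $\Lambda:=\{\lambda\in\mathbb R^d:\lambda\ge_p0,\ \sum_l\lambda_l\le1\}$. The functions
$$\ell_\lambda:=g_k+\langle\lambda,u\rangle,\qquad\lambda\in\Lambda,$$
are the convex combinations of the objectives.

*Step 1: approximate criticality.* Let $x\in D\cap E_{K\eta}$. If $v$ is supported on $I$ and $\|v\|\le h$, then $x+v\in Q$. Taylor's formula gives
$$\min_l\langle-\nabla g_l(x),v\rangle\le(K+1)\eta .$$
By the minimax theorem, some $\lambda\in\Lambda$ satisfies $\|\nabla_I\ell_\lambda(x)\|_1\le(K+1)\beta$. With $K_1:=K+2$ we obtain
$$\|\nabla_I\ell_\lambda(x')\|\le K_1\beta\qquad\text{for all }x'\in Q\text{ with }\|x'-x\|\le h. \tag{10}$$

*Step 2: few far coordinates.* We have $\nabla_I\ell_\lambda=\xi_I+\nabla_I(f_k+\langle\lambda,u\rangle)$. Given $B$, condition (10) at a corner of $D$ confines $\xi_I$ to $C\beta^{-d}$ cubes of side $\beta$. Hence $D$ is active with probability at most $C\beta^{|I|-d}$, and the expected count is at most
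$$Ch^{-n'}\beta^{n'-d}=Ch^{-d}\delta^{d-n'}.$$
This proves (9) for $s=2$, where $\delta=1$. It also proves (9) if $n'<5d$ and $n\ge9d$. From now on let $n'\ge5d$.

*Step 3: grouping the cubes.* Let $J_D$ be the $d\times n'$ Jacobian of $u$ with respect to the far coordinates, taken at the lowest corner of $D$. Let $\theta_D$ be its smallest singular value. For $\theta\in\{\beta,2\beta,4\beta,\dots\}$, *group $\theta$* consists of the cubes with
$$\theta\le\max\{\beta,\theta_D\}<2\theta .$$
Only groups with $\theta\le C$ occur. Let $n_\theta$ be the size of the group, which depends only on $B$.

If $\theta_D<2\theta$, some row of $J_D$ is within $2\sqrt d\,\theta$ of the span of the others. The rows are independent and uniform on cubes of side 4, so this has probability at most $C\theta^{n'-d+1}$. Thus
$$\mathbb E\,[n_\theta h^{|I|}]\le C\theta^{n'-d+1}. \tag{11}$$

Fix $B$, the entries of $\xi$ outside $I$, and a group $\theta$. Let $D^+\subset Q$ be the cube $D$ enlarged by $h$ on both sides in each free coordinate. Let $S$ be the union of the sets $D^+$ over the group.

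*Step 4: comparing two points.* Let $x\in E_{K\eta}$ and $y\in D^+\subset S$, and let $\lambda\in\Lambda$ satisfy $\|\nabla_I\ell_\lambda(y)\|\le(K_1+1)\beta$. Put
$$z:=u(x)-u(y),\qquad\rho:=\frac{|z|}{\theta h}.$$
We claim that there is a constant $K_2$ such that
$$\ell_\lambda(x)-\ell_\lambda(y)\le K_2\eta(1+\rho^2)\qquad\text{if }\rho\le1/\beta. \tag{12}$$

If $\theta_D\ge\theta$, choose $v$, supported on the far coordinates, with $J_Dv=z$ and $|v|\le\rho h\le\delta$. Then $y+v\in Q$. Otherwise $\theta=\beta$ and $|z|=\rho\eta$, and we take $v=0$. In both cases Taylor's formula gives
$$|u(y+v)-u(x)|+|\ell_\lambda(y+v)-\ell_\lambda(y)|\le C\eta(\rho+\rho^s)\le C\eta(1+\rho^2).$$
Each $g_l-\ell_\lambda$ is a linear function of $u$ with bounded coefficients. Therefore
$$K\eta\ge\min_l\big(g_l(x)-g_l(y+v)\big)\ge\ell_\lambda(x)-\ell_\lambda(y)-C\eta(1+\rho^2),$$
which is (12). We enlarge $K_2$ so that $K_2\ge\sqrt d\,\theta$ for all groups.

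*Step 5: scalar problems.* Put $\omega:=\beta/\theta\le1$ and $\kappa:=2K_2\eta/(\theta h)^2$. For $m\in\omega\mathbb Z^d$ define
$$\Phi_m:=g_k+\langle m,u\rangle-\kappa|u|^2,\qquad\lambda_m(y):=m-2\kappa u(y).$$
Indexing by $m\approx\lambda+2\kappa u$ is a form of Minty's change of variables [12].

Cover $[-1,1]^I$ by a grid of closed cubes $\alpha$ of side $\beta$. Let $X_{m,\alpha}$ be the set of all $y\in S$ for which there are $\lambda\in\Lambda$ and $\xi'\in\alpha$ with
$$\|\lambda-\lambda_m(y)\|\le\omega,\qquad\big\|\xi'+\nabla_I(f_k+\langle\lambda,u\rangle)(y)\big\|\le K_1\beta. \tag{13}$$
This set is compact and does not depend on $\xi_I$. For $y,\lambda$ as in (13) and any $x\in Q$, with $z$ and $\rho$ as above,
$$\begin{aligned}\Phi_m(x)-\Phi_m(y)&=g_k(x)-g_k(y)+\langle\lambda_m(y),z\rangle-\kappa|z|^2\\&\le\ell_\lambda(x)-\ell_\lambda(y)+\sqrt d\,\eta\rho-2K_2\eta\rho^2 .\end{aligned} \tag{14}$$

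Now let $\xi_I\in\alpha$, and let $D$ be an active cube of the group, with $x$ and $\lambda$ as in Step 1. Choose $m$ with $\|\lambda-\lambda_m(x)\|\le\omega/2$. Then $x\in X_{m,\alpha}$. For every $y\in X_{m,\alpha}$ we have $2\kappa\|u(x)-u(y)\|\le3$, and hence $\rho\le1/\beta$. Applying (12) and (14) with the weight that belongs to $y$ gives
$$\Phi_m(x)\le\min_{X_{m,\alpha}}\Phi_m+C\eta .$$

Next consider the points $x'=x+v_1+v_2$, with $v_1,v_2\in\mathbb R^I$. Here $v_1$ lies in a fixed subspace of dimension $|I|-d$ on which the derivative of $u$ at $x$ vanishes, and $v_2$ is orthogonal to that subspace. We require $|v_1|\le ch$ and $|v_2|\le c\theta h$.

Since $\eta\le\theta h$, a sufficiently small $c$ ensures that $\|x'-x\|\le h$ and
$$|u(x')-u(x)|\le\frac{\theta h}{8K_2}=\frac\omega{4\kappa}.$$
Thus $x'\in X_{m,\alpha}$ by (10). Moreover, (10) and (14), applied to the pair $(x',x)$, give $\Phi_m(x')\le\Phi_m(x)+C\eta$.

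We have shown that each active cube $D$ yields points $x'\in D^+\cap X_{m,\alpha}$ with
$$\Phi_m(x')\le\min_{X_{m,\alpha}}\Phi_m+C\eta, \tag{15}$$
whose projections to $\mathbb R^I$ have volume at least $c\,\theta^dh^{|I|}$.

*Step 6: counting.* Let $\tilde X_{m,\alpha}$ be the projection of $X_{m,\alpha}$ to $\mathbb R^I$. The function $\Phi_m(y)-\langle\xi_I,y_I\rangle$ does not depend on $\xi_I$. Its minimum over each fiber is a bounded, lower semicontinuous function on $\tilde X_{m,\alpha}$.

Apply Lemma 4.1 to this function, in dimension $|I|$, with $\varphi=\mathbf 1_\alpha$ and $\tau=1/\eta$. The pairs $(\xi_I,x'_I)$ with $\xi_I\in\alpha$ that arise in (15) have measure at most
$$C\eta^{|I|/2}\operatorname{vol}(\alpha)^{1/2}\operatorname{vol}(\tilde X_{m,\alpha})^{1/2}. \tag{16}$$

To sum (16), we need two counts. First, $X_{m,\alpha}\ne\emptyset$ implies $\|m\|\le2+C\kappa\le C\kappa$. So at most $C(\kappa/\omega)^d\le C(\theta h)^{-d}$ values of $m$ occur.

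Second, a given $D^+$ meets $X_{m,\alpha}$ for at most $C(\beta\theta)^{-d}$ pairs $(m,\alpha)$. To see this, cover $\Lambda$ by $C\beta^{-d}$ cubes of side $\beta$. Once the cube containing $\lambda$ is fixed, (13) leaves at most $C$ choices for $\alpha$. It also determines $m$ up to $C(\beta+\omega+\kappa h)\le C\omega/\theta$, which leaves at most $C\theta^{-d}$ choices for $m$.

By the Cauchy–Schwarz inequality, the sum of (16) over all $m$ and $\alpha$ is therefore at most
$$C\eta^{|I|/2}\,(\theta h)^{-d/2}\big((\beta\theta)^{-d}n_\theta h^{|I|}\big)^{1/2}=C\theta^{-d}\eta^{(|I|-d)/2}\big(n_\theta h^{|I|}\big)^{1/2}.$$
The projections of the sets $D^+$ have bounded overlap. Dividing by $c\,\theta^dh^{|I|}$ thus bounds the mean, over $\xi_I$, of the number of active cubes in the group.

Finally, average over the remaining variables, using (11) and Jensen's inequality. The expected number of active cubes in group $\theta$ is at most
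$$C\,\theta^{(n'-5d+1)/2}\,h^{-|I|}\eta^{(|I|-d)/2}.$$
Since $n'\ge5d$, the sum of the powers of $\theta$ over all groups is bounded. Since $\sqrt\eta\ge h$, we have $h^{-|I|}\eta^{|I|/2}\le h^{-n}\eta^{n/2}$. This proves (9). ∎
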